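# Price Stability without Equilibrium Selection: A Dominance-Solvable Buy Box

Claude

*Autonomous unpublished manuscript*

**Abstract.** Friedler, Fu, Karlin and Tang showed that a platform can sustain a common price in a search market by making one seller prominent, and they identified the lowest such price $t^*$. We ask whether prominence can also exclude every other outcome. Throughout, values are i.i.d. with a log-concave density on a bounded interval. For two sellers and a nondecreasing density, their dictator and threshold mechanisms do not: when aimed near $t^*$, both have a second equilibrium with random, higher prices. We construct an anonymous mechanism, still with one prominent seller and no transfers, under which any chosen price just above $t^*$ is the only one to survive finitely many rounds of strict dominance. It works for any number of sellers, provided that a slight undercut of a common price can be made strictly unprofitable, which is automatic for two or three sellers. For nondecreasing densities we also show that no correlated equilibrium of any prominence mechanism has expected payment below $t^*$.

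## 1 Introduction

Many online marketplaces feature one offer for each product and leave the others a few clicks away. Amazon's Buy Box is the best-known example. Sellers choose their own prices, so the rule that selects the featured offer is also a way to influence those prices.

Friedler, Fu, Karlin and Tang [6], henceforth FFKT, study this rule in a market where prices are visible and values are costly to inspect. Without a featured offer, sellers undercut one another to be inspected first, and no common price is an equilibrium. If prominence is reserved for sellers who respect a target price, the target can become an equilibrium. FFKT compute the lowest target $t^*$ for which this is possible.

Their analysis shows that a seller will post the target if he expects his rivals to post it. It leaves open what happens when he expects something else. A platform that wants to end price fluctuation needs to know whether a Buy Box can make the target the *only* outcome, and how much more buyers must pay for that guarantee.

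**Our Contributions.** We work in the model of FFKT and assume a log-concave value density.

We first show that the issue arises for their mechanisms. Take two sellers and a nondecreasing density, as in both of their worked examples. For every inspection cost in their range, the dictator and threshold mechanisms have a volatile equilibrium whenever the target is at or slightly above $t^*$ (Theorem 1). The probability of a price spike stays bounded away from zero as the target approaches $t^*$. In the same setting, an anonymous mechanism that enforces such a target by iterated dominance must sometimes feature a seller who exceeds the target over one who meets it (Proposition 1).

Our main result is that the guarantee costs arbitrarily little. For every $t$ in an explicit nonempty interval $(t^*,t^+)$, we construct a *ratchet mechanism* under which only $t$ survives finitely many rounds of strict dominance (Theorem 2). In particular, everyone posting $t$ is the unique Nash equilibrium and the unique correlated equilibrium. The result holds for any number $m$ of sellers if, at equal prices, the second seller inspected sells with probability less than $1/m$. This always holds for $m\le3$, and requires a large inspection cost for $m\ge4$. Its weak form is necessary for any such common price to be an equilibrium.

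Finally, we ask whether volatility could ever help the buyer. For nondecreasing densities and any number of sellers, it cannot bring payments below $t^*$: this bound holds in every correlated equilibrium of every prominence mechanism (Theorem 3). FFKT proved it for symmetric pure equilibria.

### Related Works

Prominence in search markets was studied by Armstrong, Vickers and Zhou [2] and by Armstrong and Zhou [3]. Choi, Dai and Kim [5] analyze price-directed search, and Johnson, Rhodes and Wildenbeest [8] study steering rules when sellers use pricing algorithms.

Besides FFKT, three papers are close to ours. Chen, Huang and Lian [4] characterize the price pairs that a ranking rule can support as a pure equilibrium between two sellers, without requiring uniqueness. Yang, Horel and Dahleh [17] obtain a unique *pure* equilibrium from smooth Buy Box rules, with two sellers of whom only the featured one can sell. Here unfeatured sellers can sell too, which limits punishments and makes demand jump when two prices cross. Lee and Li [10] design personalized search orders and costs, and evaluate each design at its best symmetric pure equilibrium.

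Dominance solvability of frictionless price competition is classically derived from supermodularity (Milgrom and Roberts [11]), which the jumps destroy. Removing undesired behavior in many small steps is an idea of Abreu and Matsushima [1], who use fines and designed message spaces. We have neither. In the contracting models of Segal [14] and Winter [16], uniqueness generally costs the designer a premium. We borrow the term "ironing" from Myerson [12], and prove Theorem 3 by the standard duality for correlated equilibria [7].

### Organization

Section 2 sets up the model. Section 3 exhibits the volatile equilibria. Section 4 constructs the ratchet mechanism, and Section 5 bounds payments and surplus. The longer proofs are in the appendix.

## 2 Model and Preliminaries

**The Market.** There are $m\ge2$ sellers with zero costs and one unit-demand buyer. Her values $v_i$ are i.i.d. with distribution $F$, supported on $[V,V+1]$ with $V\ge2$. The density $f$ is log-concave throughout. Hence $f$ is bounded, and $F$ and $\bar F=1-F$ are log-concave.

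A *mechanism* is a Borel map from price profiles in $[0,\infty)^m$ to lotteries that select at most one prominent seller. Sellers know the mechanism and post prices simultaneously, each to maximize his expected revenue. The buyer sees all prices and inspects the prominent seller for free. Any other inspection costs $c$, where $0<c<\mathbf E[v]-V$, as in FFKT.

**The Buyer's Choice.** Let $\theta\in(V,V+1)$ solve $\mathbf E[(v-\theta)^+]=c$, and write
$$\rho=F(\theta),\qquad q=1-\rho,\qquad \lambda=f(\theta)/\rho,\qquad w_i=\min(v_i,\theta).$$
Put $\kappa_i=v_i-p_i$ if $i$ is prominent, and $\kappa_i=w_i-p_i$ otherwise. Under Weitzman's optimal policy [15], the buyer purchases from the seller with the largest $\kappa_i$, if it is nonnegative, and her expected utility is $\mathbf E[\max_i\kappa_i^+]$ [9]. She visits non-prominent sellers in increasing order of price, breaking ties uniformly at random. A tie in $\kappa$ goes to the seller visited first. A seller's *demand* is the probability that he sells.

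**Common Prices.** At a common price of at most $V$, the $r$-th seller visited has demand
$$a_r=q\rho^{r-1}+\rho^m/m .$$
These numbers decrease in $r$ and sum to one. A seller who undercuts slightly is visited no later than second. So if $a_2>1/m$, no common price in $(0,V]$ is an equilibrium of any mechanism. Our main theorem assumes
$$a_2<1/m. \tag{S}$$
This holds for $m\le 3$, because $1-ma_2=q^m$ in those cases. For $m\ge4$ it implies $\rho<1/2$, because $1-ma_2\le\sum_{r\le4}(a_r-a_2)=q^2(1-2\rho-\rho^2)$.

For real $x$, let
$$D(x)=\mathbf E\big[F(w-x)^{m-1}\big],\qquad \eta=-D'(0)/D(0).$$
For $x>0$, this is the demand of a non-prominent seller who exceeds such a common price by $x$. Also $D(0)=a_m$. The lower endpoint of the range of implementable prices in [6, Theorem 4] is
$$t^*=\sup_{x>0}\frac{xD(x)}{1/m-D(x)}.$$
Define $t^+=1/\eta$ if $m\neq3$, and $t^+=1/((1+2q)\eta)$ if $m=3$.

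**Lemma 1.**

(a) *$D$ is log-concave and $\eta\ge\max\{2,(m-1)\lambda\}$. If $m=3$, then $f\le\eta/(1+F)$.*

(b) *The function $(t^*+x)D(x)$ on $x\ge0$ has maximum $t^*/m$, attained at a unique $x^*\in(0,\theta-V)$. The price $p^*=t^*+x^*$ satisfies $p^*\le1/\eta$.*

(c) *$t^*<t^+\le1/2$.*

**Equilibria and Dominance.** A *correlated equilibrium* is a distribution of recommended price profiles under which no seller gains by replacing his recommendation with a measurable, possibly random, function of it. Pure and mixed Nash equilibria are special cases.

**Definition 1.** A mechanism *enforces* $t$ if there are finitely many Borel sets
$$[0,\infty)=P_i^0\supseteq P_i^1\supseteq\dots\supseteq P_i^K=\{t\}$$
with the following property. Each $p\in P_i^{k-1}\setminus P_i^k$ earns strictly less than some finitely supported lottery on $P_i^k$, against every profile in $\prod_{j\ne i}P_j^{k-1}$. The lottery depends measurably on $p$.

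By induction on $k$, a correlated equilibrium recommends only prices in $P_i^k$. Also, against rivals at $t$, every removed price is beaten by one that survives longer. So if $t$ is enforced, then $(t,\dots,t)$ is a strict Nash equilibrium and the only correlated equilibrium.

## 3 Volatile Equilibria under the Dictator and Threshold Mechanisms

FFKT's *Dictator-$t$* mechanism picks uniformly among the sellers who post exactly $t$. Their *Threshold-$t$* mechanism picks uniformly among those who post at most $t$. If no seller qualifies, nobody is prominent.

**Theorem 1.** *Let $m=2$ and let $f$ be nondecreasing on its support. There is $\beta_0>0$ such that, for all $t\in[t^*,t^*+\beta_0^2]$, both mechanisms have a symmetric equilibrium of the following form. With some probability $\beta\ge\beta_0$, each seller draws his price from an atomless distribution above $t$, and otherwise he posts $t$. The buyer's expected payment is at least $(1+\beta_0q^2)t$.*

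Against a rival at $t^*$, a seller is indifferent between $t^*$ and $p^*$. Against a rival at $p^*$, he strictly prefers to follow him up, even if he is then visited last:
$$p^*D(0)>t^*\big(1-D(x^*)\big). \tag{1}$$
A small chance of a spike therefore invites more spikes. The proof turns this observation into a fixed point. The same inequality restricts every anonymous mechanism.

**Proposition 1.** *In the setting of Theorem 1, let $t>t^*$ be close enough to $t^*$. Any anonymous mechanism that enforces $t$ makes the dearer seller prominent with positive probability at some profile $(p,t)$ with $p>t$.*

## 4 Ratchet Mechanisms

**Theorem 2.** *Assume (S). Every $t\in(t^*,t^+)$ is enforced by an anonymous mechanism that picks a uniformly random seller at $(t,\dots,t)$. No mechanism enforces a price $t\le t^*$.*

Assume (S) and fix $t\in(t^*,t^+)$ for this section. The construction has two ingredients.

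The first is ironing. A seller who is alone at the top receives just enough prominence to earn slightly more than he could at any higher price without it. His revenue then increases as he lowers his price.

The second handles sellers with nearly equal prices, whose demands differ sharply because of the search order. A lottery over prominence cancels these differences and adds a small bonus for being closer to $t$. The main work is to show that one prominent position suffices for both tasks.

### 4.1 Pools

A *pool* is a set $C$ of $k$ sellers who post the same price $p$ and are visited in a given, possibly random, order. A prominent member moves to the front of that order. The other $n=m-k$ sellers are *outsiders*. Below, $b$ is the probability that a given member sells with a value below $\theta$. It does not depend on the order.

In a **low pool**, $p\le t$, and the outsiders are weakly dearer and visited later. When some member is prominent, the $r$-th member has demand $e_r=b+q\rho^{r-1}$. Set $\pi=1$ and $A=\frac1k\sum_re_r$.

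In a **high pool**, $p\in[t,\theta]$, and the outsiders post $p-y_j$ with $0\le y_j\le p-t$. They are visited before non-prominent members. With $H$ the distribution function of $w$, put
$$\tau=\prod_jF(\theta-y_j),\qquad e_r=b+\tau q\rho^{r-1},\qquad \Delta=\int_\theta^{V+1}\Big(\prod_jH(v-y_j)-\tau\Big)\,dF(v).$$
If no member is prominent, the members' demands are $e_1,\dots,e_k$. If one is, they are $e_1+\Delta,e_2,\dots,e_k$. We limit the demand that a high pool takes from outsiders by setting
$$\Gamma=\sum_{r=1}^{n}\Big(a_r-\frac1m\Big),\qquad \pi=\begin{cases}1&\text{if }\Delta\le\Gamma,\\ \Gamma/\Delta&\text{otherwise,}\end{cases}\qquad A=\frac1k\Big(\sum_re_r+\pi\Delta\Big).$$
Note that $\Gamma>0$ when $n\ge1$. Fix $Y\in(\theta-V,1)$, and call the pool *live* if all $y_j\le Y$.

For either kind of pool, a lottery is *admissible* if it picks a member with total probability $\pi$, and otherwise picks a uniformly random cheapest seller. If $\pi<1$, the latter is understood to be an outsider. The members' average demand is then $A$. If the whole probability $\pi$ goes to one member, every other member has demand at most
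$$e^\circ=\pi e_2+(1-\pi)e_1 .$$

For a seller $i$ with the highest price $p_i\le\theta$, define the *ironed revenue*
$$R(\mathbf p)=\max_{p_i\le z\le\theta}\ z\,\mathbf E\Big[\mathbf 1_{w\ge z}\prod_{j\ne i}F(w-z+p_j)\Big].$$
It is Lipschitz in $\mathbf p$ and nonincreasing in $p_i$. For a high pool, $R$ denotes this quantity for any one member.

**Lemma 2.** *There is $\gamma>0$ with the following properties. Every live high pool has $A\ge R/p+\gamma$. Every low pool and every live high pool with $k\ge2$ has $A\ge e^\circ+\gamma$.*

The first inequality makes ironing feasible. The second lets us redistribute demand within a pool, by the next lemma.

**Lemma 3.** *Suppose $d^1,\dots,d^k,z\in\mathbb R^k$ have equal coordinate sums, and $d^j_i\le z_i$ whenever $i\ne j$. Then $z$ is a convex combination of the $d^j$.*

*Proof.* Given $\mu\in\mathbb R^k$, choose $j$ with $\mu_j$ largest. Then $\mu\cdot(d^j-z)=\sum_i(\mu_i-\mu_j)(d_i^j-z_i)\ge0$. So no hyperplane strictly separates $z$ from the $d^j$. ∎

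No ironing is needed at the bottom of the market.

**Lemma 4.** *Fix the prices of seller $i$'s rivals, and make one rival prominent. Then $i$'s revenue is strictly increasing in $p_i$ as long as $p_i$ is below $t^+$ and below all rival prices.*

### 4.2 The Mechanism

Fix $p_0$ with $0<p_0<\min\{t,x^*D(x^*)\}$. Next fix $\varepsilon>0$ with $\varepsilon(m+\theta/t)\le\gamma/4$, and then a sufficiently small $\delta>0$.

Partition $[p_0,\theta]$ into finitely many *cells*. One cell is $\{t\}$. The others are half-open intervals of length at most $\delta$, each containing its endpoint farther from $t$.

For a profile in $[p_0,\theta]^m$, the *front cell* is the cell of the lowest price if that price is below $t$. Otherwise it is the cell of the highest price. Let $B$ be the set of sellers in the front cell. Let $N$ be the set of sellers in the adjacent cell toward $t$, with $N=\emptyset$ if the front cell is $\{t\}$.

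The profile's *pool* is obtained by moving $C=B\cup N$ to the outer endpoint of the front cell, keeping their search order. It is low if the front cell lies below $t$, and high otherwise. Demands computed in it are called *pooled demands*.

**Definition 2 (Ratchet-$t$).** Apply the first rule that fits.

1. If some price is outside $[p_0,\theta]$, nobody is prominent.
2. If the pool is high and not live, pick a cheapest seller uniformly.
3. If $|B|\ge2$, use an admissible lottery with pooled demands $A-\varepsilon|N|$ on $B$ and $A+\varepsilon|B|$ on $N$.
4. If $B=\{i\}$, first define a lottery $X^0$ that never picks $i$.
   - If $N\ne\emptyset$, it is admissible and equalizes pooled demands within $N$.
   - If $N=\emptyset$ and $p_i<t$, it is uniform over the rivals whose prominence minimizes $i$'s demand.
   - If $N=\emptyset$ and $p_i>t$, it is uniform over the cheapest sellers.

   If $p_i<t$, use $X^0$. If $p_i>t$, let $X^1$ be an admissible lottery that gives every member pooled demand $A$. Mix $X^0$ and $X^1$ so that $i$'s actual revenue is
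$$\ell(\mathbf p)=R(\mathbf p)+\varepsilon(\theta-p_i).$$

Where several lotteries meet a specification, take the one of least Euclidean norm. This makes the mechanism anonymous and Borel. At $(t,\dots,t)$ it gives the uniform lottery.

The proof of Theorem 2 removes one cell per round, first from $p_0$ up to $t$, and then from $\theta$ down to $t$. The delicate round is the last one below $t$. A seller who moves up to $t$ may cause prominence to be diverted to the top of the market. The limit $\Gamma$ ensures that he still prefers the move to undercutting.

## 5 Analysis of Payments and Surplus

Let $\mathrm{SW}(c)=\mathbf E[\max(v_1,w_2,\dots,w_m)]$. This is the welfare at a common price $t\le V$ with one prominent seller, and the consumer surplus there is $\mathrm{SW}(c)-t$ [6, Theorem 6]. No search policy with at most one free inspection achieves more welfare, by the optimality of Weitzman's policy at zero prices.

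**Theorem 3.** *Let $f$ be nondecreasing on its support, and let $m\ge2$. In every correlated equilibrium of every mechanism, the buyer's expected payment is at least $t^*$. Her surplus is therefore at most $\mathrm{SW}(c)-t^*$.*

This covers the presentation without prominence and the rule that features the lowest price. The proof adds up incentive constraints for raising one's price by $x^*$. It rests on the fact that the total demand retained after these deviations is smallest at equal prices.

**Lemma 5.** *If $f$ is nondecreasing on its support, then for all $x\ge0$ and all $\mathbf p$,*
$$\sum_i\mathbf E\prod_{j\ne i}F(w-x-p_i+p_j)\ \ge\ mD(x).$$

Theorems 2 and 3 together give the following.

**Corollary 1.** *Assume (S) and a nondecreasing density. Over mechanisms that have a correlated equilibrium, the supremum of consumer surplus is $\mathrm{SW}(c)-t^*$, whether each mechanism is judged by its best correlated equilibrium or by its worst.*

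## 6 Conclusion

A Buy Box rule can support a stable price and still admit volatile equilibria. Under log-concavity and (S), a single prominent position can remove all of them, at a price arbitrarily close to the lowest sustainable common price.

The ratchet mechanism uses exact knowledge of $F$ and $c$, and we have not optimized the number of elimination rounds. We also leave open the boundary case $a_2=1/m$, targets $t\ge t^+$, and whether Theorem 3 holds for all log-concave densities.

## A Omitted Proofs from Section 2

**Proof of Lemma 1.** (a) We have $D(x)=\Pr[v_j+x\le\min(v_1,\theta)\text{ for all }j\geq 2]$, and this event is convex in $(\mathbf v,x)$. Marginals of log-concave functions are log-concave [13], so $D$ is log-concave. In particular, $D(x)\le a_me^{-\eta x}$.

Next, $\eta a_m=(m-1)\mathbf E[F(w)^{m-2}f(w)]$. Since $f(w)\ge\lambda F(w)$, we get $\eta\ge(m-1)\lambda$.

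The function $\varphi=f\circ F^{-1}$ is concave, and $\varphi(r)\le\lambda r$ for $r\ge\rho$, with equality at $\rho$. Let $\eta_0=m(m-1)\int_0^1r^{m-2}\varphi(r)\,dr$. Then
$$\frac{\eta_0}m-\eta a_m\le(m-1)\lambda\int_\rho^1(r^{m-1}-\rho^{m-1})\,dr\le\eta\Big(\frac1m-a_m\Big),$$
so $\eta\ge\eta_0$. Cauchy–Schwarz on $[V,V+1]$ gives
$$\eta_0=m(m-1)\int F^{m-2}f^2\ge m(m-1)(2/m)^2\ge2.$$
For $m=3$, bound $\varphi$ below by the tent through $(0,0)$, $(u,\varphi(u))$ and $(1,0)$. This gives $\eta_0\ge(1+u)\varphi(u)$.

(b) The ratio defining $t^*$ is continuous, is positive on $(0,\theta-V)$, and vanishes at the other $x\ge0$. So its supremum is attained at some $x^*\in(0,\theta-V)$. Thus $(t^*+x)D(x)\le t^*/m$, with equality at $x^*$. Strict log-concavity gives uniqueness. The first-order condition gives $1/p^*=-D'(x^*)/D(x^*)\ge\eta$.

(c) Only $t^*<t^+$ for $m=3$ remains. Using $3a_3=(1-q)^2(1+2q)$,
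$$\max_{x\ge0}(t^++x)D(x)\le\frac{a_3}{\eta}e^{\eta t^+-1}=\frac{t^+}3\Big[(1-q)(1+2q)e^{-q/(1+2q)}\Big]^2<\frac{t^+}3.$$
The last step uses $e^{q/(1+2q)}>1+q(1-2q)$. Taking $x=x^*$ gives $t^+>t^*$. ∎

## B Omitted Proofs from Section 3

Here $m=2$, so $1-2D(0)=q^2$ and $t^+=1/\eta$. Because $f$ is nondecreasing, $-D'(x)=\mathbf Ef(w-x)$ is strictly decreasing on $[0,\theta-V)$.

Write $D^*=D(x^*)$. Lemma 1(b) gives $t^*=2p^*D^*$, so $x^*=p^*(1-2D^*)$. The first-order condition then gives $-x^*D'(x^*)=D^*(1-2D^*)$. By strict convexity,
$$D(0)>D^*-x^*D'(x^*)=2D^*(1-D^*).$$
Multiplying by $p^*$ proves (1).

Now let $p<t\le r\le V$, with $t<t^+$. A seller at $p$ facing a rival at $r$ earns $pD(p-r)$ if the rival is prominent, and $p(1-D(r-p))$ otherwise. *Both expressions increase in $p$.* For the first, use log-concavity of $D$ and $p\eta<1$. For the second, use $-D'(r-p)\le\eta D(0)\le\eta(1-D(r-p))$.

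**Proof of Theorem 1.** Under either mechanism, if both prices are in $[t,2]$, a strictly dearer seller is never prominent. So demand at price $p$ against price $r$ is
$$d(p-r)+q^2\mathbf 1_{p<r}+\tfrac12q^2\mathbf 1_{p=r},$$
where the continuous function $d$ is $d(z)=D(z)$ for $z\ge0$ and $d(z)=2D(0)-D(-z)$ for $z<0$.

For $\beta\in[\beta_0,1]$ and a probability measure $\nu$ on $[t,2]$, define
$$W(p)=p\Big[(1-\beta)D(p-t)+\beta\int d(p-r)\,\nu(dr)\Big],\qquad U=\max_{[t,2]}W,$$
$$U_t=W(t)+\tfrac12q^2t(1+\beta),\qquad M(p)=\min\Big\{1,\ \min_{t\le z\le p}\frac{U-W(z)}{\beta q^2z}\Big\}.$$
The function $M$ is continuous and nonincreasing, and $M(2)=0$. Let $\nu'$ be the probability measure on $[t,2]$ with $\nu'((p,2])=M(p)$. Let $\beta'$ be the point of $[\beta_0,1]$ nearest to $\beta+U-U_t$.

The map $(\beta,\nu)\mapsto(\beta',\nu')$ is continuous in the weak topology, on a compact convex set. By the Schauder–Tychonoff theorem it has a fixed point. At a fixed point,
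$$W(p)+\beta q^2pM(p)\le U\ \text{ on }[t,2],\quad\text{with equality on the support of }\nu. \tag{2}$$
Indeed, $M$ is constant near any point where the inequality is strict, and it equals one there if that point is $t$.

We claim that $U\ge U_t$ when $\beta_0$ is small. Otherwise there is a sequence of fixed points with $\beta_0\to0$, $t\in[t^*,t^*+\beta_0^2]$ and $U<U_t$. The last inequality forces $\beta=\beta_0$. By (2) and the uniqueness of $x^*$, the support of $\nu$ shrinks to $p^*$. But
$$U-U_t\ge(1-\beta)\Big[p^*D(p^*-t)-\frac t2\Big]+\beta\int\big[p^*d(p^*-r)-t(1-D(r-t))\big]\,\nu(dr).$$
The first bracket is at least $-\beta_0^2/2$. By (1), the integral has a positive limit. The right side is therefore eventually positive, a contradiction.

Fix such a $\beta_0$, small enough that also $t^*+\beta_0^2<t^+$. Then $U-W(t)\ge\beta q^2t$, so $M(t)=1$ and $\nu$ is atomless. Moreover $U=U_t$ unless $\beta=1$.

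Let the rival post $t$ with probability $1-\beta$ and otherwise draw from $\nu$.

- Posting $t$ earns $U_t$.
- Posting $p\in(t,2]$ earns the left side of (2).
- Prices above $2$ earn no more than the price $2$, since $pD(p-r)$ is nonincreasing for $p\ge\max(r,1/\eta)$.
- Below $t$, the prominence lottery does not depend on one's own price. Revenue is therefore increasing there, and its limit at $t$ is at most $U_t$.

So the strategy is a best response to itself. The expected payment is
$$2U\ge2U_t\ge t\big[1-\beta+2\beta(1-D(0))\big]=t(1+\beta q^2).\qquad∎$$

**Proof of Proposition 1.** By (1) and Lemma 1(b), there are a small interval $P$ around $p^*$ and constants $\gamma_1,\gamma_2>0$ such that, for $t$ near $t^*$:

- $pD(p-t)\le t^*/2-\gamma_1$ for every $p>t$ outside $P$;
- $p^*D(p^*-r)\ge t(1-D(r-t))+\gamma_2$ for every $r\in P$.

Choose $\beta>0$ with $\beta(V+1)<(1-\beta)\gamma_1$, and require $t-t^*<2\beta\gamma_2$.

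Suppose an anonymous mechanism enforces $t$ and never features a price above $t$ against $t$. Let the rival post some $r\in P$ with probability $\beta$, and $t$ otherwise. Then:

- The price $p^*$ earns at least $(1-\beta)t^*/2+\beta p^*D(p^*-r)$.
- A price $p\le t$ earns at most $(1-\beta)t/2+\beta t(1-D(r-t))$. This uses that $(t,t)$ is an equilibrium, and the monotonicity shown above.
- A price $p>t$ outside $P$ earns at most $(1-\beta)(t^*/2-\gamma_1)+\beta(V+1)$.

So $p^*$ beats every price outside $P$.

Suppose the rival's price $r\in P$ has survived $k-1$ rounds. Against this belief, any price removed in the first $k$ rounds is beaten by one that survives longer. So some price surviving $k$ rounds is at least as good as $p^*$, and it must lie in $P$. By induction, both sellers always retain a price in $P$. This is a contradiction, since $t\notin P$. ∎

## C Omitted Proofs from Section 4

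Write $G=F^{m-1}$. We use the following comparison for both Lemma 2 and Lemma 4.

**Lemma 6.** *Let $\psi\ge0$ be bounded and measurable, let $x\ge0$, and put $\Psi(x)=\mathbf E\psi(w-x)$.*

(a) *If $\psi/G$ is nondecreasing on $(V,\theta]$ and $\psi=0$ below $V$, then $\Psi(x)\le\Psi(0)D(x)/D(0)$.*

(b) *If $\psi/G$ is nonincreasing on $(V,\theta]$, then $\Psi(x)\ge\Psi(0)D(x)/D(0)$.*

*Proof.* The case $D(x)=0$ is immediate. Otherwise, let $\mu_x(S)=\mathbf E[G(w-x);\,w-x\in S]$, a measure of mass $D(x)$ on $(V,\theta]$. Fix $u\in(V,\theta-x)$ and let $h=f(u+x)/f(u)$. Since $f(s+x)/f(s)$ is nonincreasing, $\mu_x((V,u])\ge h\,\mu_0((V,u])$, while
$$\mu_x((u,\theta])=\int_u^\infty G(\min(s,\theta-x))f(s+x)\,ds\le h\,\mu_0((u,\theta]).$$
For $u\ge\theta-x$ we have $\mu_x((u,\theta])=0$. Hence $\mu_x/D(x)$ is stochastically smaller than $\mu_0/D(0)$. Now integrate $\psi/G$. In (b), values of $\psi$ below $V$ only add to $\Psi(x)$. ∎

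### C.1 Proof of Lemma 2

For $k\ge2$, we have $\frac1k\sum_{r\le k}(a_r-a_2)\ge1/m-a_2>0$. This settles low pools.

For each $k$, the parameters of live high pools form a compact set, on which $A$, $e^\circ$ and $R/p$ are continuous. So it suffices to prove $A>e^\circ$ and $A>R/p$ pointwise.

If $\tau=0$, then $R$ and all the $e_r$ vanish. Also $\Gamma>0$, and $\Delta>0$ because $Y<1$. So $A>0$, as required.

From now on let $\tau>0$. Put $\sigma=\tau/\rho^n\in(0,1]$ and $J=1/m-a_m$. Since $e_r-e_k=\sigma(a_{n+r}-a_m)$,
$$A-e_k=\sigma J+\frac{\min(\Delta,\Gamma)-\sigma\Gamma}{k}. \tag{3}$$

**Step 1: $A>e^\circ$.** If $\pi=1$, then $A-e_2\ge\tau(1/m-a_2)>0$. If $\pi<1$, then $n\ge1$, and (3) and (S) give
$$A-e_k\ge\sigma J>\sigma(a_{n+1}-a_m)=e_1-e_k.$$

**Step 2: an upper bound on $R$.** Apply Lemma 6(a) to $\psi(u)=\mathbf 1_{u\ge p}F(u)^{k-1}\prod_jF(u-y_j)$. Here $\psi/G$ is nondecreasing and at most $\sigma$, so $\Psi(0)=e_k\le\sigma D(0)$. We obtain
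$$R/p-e_k\le\sigma\Theta,\qquad\text{where}\quad\Theta=\max_{x\ge0}\big[(1+x/p)D(x)-D(0)\big]. \tag{4}$$
Let $x$ attain this maximum, and put $s=1-t/p$ and $\zeta=x/(p+x)$. Since $t>t^*$, we have $(t+x)D(x)<t/m$. This gives two bounds:
$$\Theta<(1-s)J,\qquad\qquad\Theta<J-s\zeta/m. \tag{5}$$
For the first, write $1+x/p=(t+x)/p+s$ and use $D(x)\le D(0)$. For the second, use $\frac{t(p+x)}{p(t+x)}=1-\frac{sx}{t+x}\le1-s\zeta$.

**Step 3: a lower bound on $A$.** For $v>\theta$, log-concavity of $F$ gives
$$\frac{\rho\,H(v-y_j)}{F(\theta-y_j)}\ge F(v).$$
The left side is at least one when $v\ge\theta+p-t$.

If $k=1$, this gives $\Delta/\sigma\ge\int_\rho^1(r^{m-1}-\rho^{m-1})\,dr=J=\Gamma$. If $k=m$, then $\Delta=\Gamma=0$. In both cases $A-e_k\ge\sigma J$, so (4) and (5) give $A>R/p$.

Now let $2\le k<m$. Put $u=F(\theta+p-t)$ and $\Lambda=\int_\rho^u(1-r^n)\,dr$. By (S), $\Gamma\le a_1-1/m\le a_1-a_{n+1}=q(1-\rho^n)$. Therefore
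$$\Delta/\sigma\ge q(1-\rho^n)-\Lambda\ge\Gamma-\Lambda,$$
and (3) gives $A-e_k\ge\sigma(J-\Lambda/2)$.

If $\Theta=0$, then $R/p=e_k<A$ directly, because $e_1>e_k$. So assume $\Theta>0$. It remains to prove
$$\Theta+\Lambda/2<J. \tag{6}$$
Since $D(x)\le D(0)e^{-\eta x}$, the assumption $\Theta>0$ forces $\eta p<1$. Hence
$$\frac{u-\rho}{u}\le\log\frac u\rho\le\lambda(p-t)\le\frac{s}{m-1}. \tag{7}$$

**Step 4: proof of (6) for $m\ge4$.** Here $\rho<1/2$, so $a_m\le\rho^{m-1}\le1/(2m)$ and $J\ge1/(2m)$. By (7), $u-\rho\le\rho s/(m-2)$. Thus $\Lambda/2\le s/(4(m-2))\le sJ$, and the first bound in (5) gives (6).

**Step 5: proof of (6) for $m=3$.** Here $n=1$ and $J=q^2(1+2\rho)/3$. Put $h=1-(u-\rho)/(2q)$. Then
$$\Lambda/2=q^2h(1-h)=(u-\rho)qh/2\le sqh/4.$$
If $\zeta\ge3qh/4$, the second bound in (5) gives (6). For smaller $\zeta$ we use the estimate
$$\Theta\le\zeta^2/3+\zeta q\rho^2, \tag{8}$$
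proved below. It yields
$$\Theta+\frac\Lambda2\le q^2\Big[\Big(1+\frac34\rho^2\Big)h-\frac{13}{16}h^2\Big]\le q^2\,\frac{(4+3\rho^2)^2}{52}<q^2\,\frac{1+2\rho}3.$$
After dividing by $q^2$, the last inequality holds at $\rho=0$ and $\rho=1$, and hence in between by convexity.

To prove (8), write $D(z)=D_1(z)+qG(\theta-z)$, where $D_1(z)=\int_V^\theta G(v-z)f(v)\,dv$. The function $g=G'=2Ff$ is absolutely continuous on $(-\infty,\theta]$ and vanishes at $V$. For $0\le z<\theta-V$ and almost every $v\in(V+z,\theta)$,
$$(g'/g)(v-z)\ge(f'/f)(v-z)\ge(f'/f)(v).$$
Therefore
$$2D_1''(z)=2\int_{V+z}^\theta g'(v-z)f(v)\,dv\ge\int_{V+z}^\theta\frac{d}{dv}\big[g(v-z)f(v)\big]\,dv\ge0,$$
so $D_1$ is convex there.

Since $\Theta>0$, the maximizer $x$ lies in $(0,\theta-V)$ and satisfies $-xD'(x)=\zeta D(x)$. As $g/G$ is nonincreasing, $(g/G)(\theta-x)\le-D'(x)/D(x)$. Hence $xg(\theta-x)\le\zeta\rho^2$. It follows that
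$$D(0)-D(x)\ge D_1(0)-D_1(x)\ge-xD_1'(x)\ge\zeta D(x)-\zeta q\rho^2.$$
Thus $\Theta\le(x/p-\zeta)D(x)+\zeta q\rho^2$. Finally, $x/p-\zeta=\zeta^2(1+x/p)$, and $(1+x/p)D(x)\le1/3$ by (5). This proves (8). ∎

### C.2 Proof of Lemma 4

Let $i=1$, let seller 2 be prominent, and put $y_j=p_j-p_1>0$. Seller 1's demand $L$ is positive and Lipschitz in $p_1$. It suffices to show $-L'\le L/t^+$ almost everywhere.

With $S=\max\{v_2-y_2,\ \max_{j\ge3}(w_j-y_j)\}$, we have
$$L=\mathbf E[\bar F(S);S<\theta],\qquad -L'=\mathbf E[f(S);S<\theta]+qf(\theta+y_2). \tag{9}$$
Also $\Pr[S<\theta]=F(\theta+y_2)$. So the last term of (9) is at most $\lambda qF(\theta+y_2)\le\lambda L$.

*Case $m=2$.* Lemma 6(b) with $\psi(u)=F(u+y_2)$ gives $-L'\le\eta L$.

*Case $m\ge4$.* The hazard rate of $F$ is nondecreasing, so $f(S)\le(\lambda\rho/q)\bar F(S)$ when $S<\theta$. Hence $-L'\le(\lambda/q)L\le2\lambda L\le\eta L$.

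*Case $m=3$.* Split according to whether $v_3<\theta$, and write $L=L_0+qL_1$. Here $L_0=\mathbf E\psi(w)$ with $\psi(u)=F(u+y_2)F(\min(u+y_3,\theta))$. Lemma 6(b) gives $-L_0'\le\eta L_0$.

The term $L_1$ is the demand conditional on $w_3=\theta$, so $L_1\le L$. It satisfies (9) with $S=\max(v_2-y_2,\theta-y_3)$. By Lemma 1(a), $f\le\eta/(1+F)\le\eta(1+\bar F)/2$. Hence
$$-L_1'\le\tfrac\eta2\big(F(\theta+y_2)+L_1\big)+\lambda L_1.$$
Log-concavity gives $F(v+y_2)\ge F(\theta+y_2)F(v)/\rho$ for $v\le\theta$. So
$$L\ge F(\theta+y_2)\,(q+\rho^2/3)\ge F(\theta+y_2)/3.$$
Therefore $-L_1'\le2\eta L+\eta L_1$, and $-L'\le(1+2q)\eta L$. ∎

### C.3 Proof of Theorem 2

Constants in $O(\delta)$ depend neither on $\delta$ nor on the profile.

**Rounding.** Suppose prices in $[0,\theta]$ move by $O(\delta)$, while the prominent seller and the search order stay fixed. Then every demand changes by $O(\delta)$. Indeed, comparisons among the constants $\theta-p_j$ and $0$ are decided by the order and do not change. Every other comparison among the $\kappa_j$ and $0$ involves a variable with bounded density, so it changes with probability $O(\delta)$. In particular, actual and pooled demands differ by $O(\delta)$.

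**The mechanism is well defined.** Let $d^j$ be the vector of pooled demands when member $j$ receives the whole probability $\pi$. By Lemmas 2 and 3, the lottery in Rule 3 exists, and so does $X^1$.

In Rule 4 with $N\ne\emptyset$, seller $i$ has the same pooled demand under every $d^j$ with $j\in N$. It is $e_2$ in a low pool and $e_k$ in a high pool, and so at most $A-\gamma$. Lemma 3, applied within $N$, gives $X^0$.

If $p_i>t$, then $X^0$ gives $i$ revenue at most $R(\mathbf p)\le\ell(\mathbf p)$. The lottery $X^1$ gives him demand $A+O(\delta)$, whereas Lemma 2 gives $\ell(\mathbf p)/p_i\le A-3\gamma/4+O(\delta)$. So the required mixture exists, and $i$'s pooled demand under it is at most $A-\gamma/2$.

When $N\neq\emptyset$, pooled demands average to $A$. Since $\varepsilon\le\gamma/(4m)$, we conclude:

> $(\star)$ Under Rules 3 and 4, members of $N$ have pooled demand at least $A+\varepsilon$. Under Rule 3, members of $B$ have pooled demand in $[A-\gamma/4,\,A]$.

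**The first round.** The price $x^*\in[p_0,\theta]$ earns at least $x^*D(x^*)>p_0$ against any rivals. Prices below $p_0$ earn less, and prices above $\theta$ earn nothing. We remove both ranges.

**A crowded front cell.** Each later round removes one cell $I$. Let $z$ be its endpoint nearer to $t$, which belongs to the adjacent cell. We compare a price $p_i\in I$ with $z$, against any surviving rival prices. In the order used below, $I$ is the front cell before $i$ moves.

Suppose $|B|\ge2$ and the pool is low or live. Moving to $z$ leaves the front cell, $C$ and $A$ unchanged, and transfers $i$ from $B$ to $N$. By $(\star)$, his demand rises by at least $\varepsilon-O(\delta)$. His price is at least $p_0$ and changes by at most $\delta$. So for small $\delta$, his revenue rises by a positive constant. The same reasoning applies below whenever demand rises by a constant.

**Cells below $t$.** We remove these from lowest to highest, showing that $z$ strictly dominates $p_i$. Only the case $B=\{i\}$ remains.

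If $N=\emptyset$, then $i$ is still strictly cheapest at $z$. Before the move, he receives his minimum revenue over all prominence decisions, which is attained by making a rival prominent. By Lemma 4, that minimum is strictly larger at $z$.

If $N\ne\emptyset$, his demand before the move is $e_2+O(\delta)$, where $e_r$ refers to the low pool $\{i\}\cup N$. There are three cases.

*(i) $z<t$.* Rule 3 applies after the move, to a low pool with parameters $A'$ and $e_2'$. Both $e_2$ and $e_2'$ approximate $i$'s demand when he is visited right after a prominent member of $N$. So $e_2'=e_2+O(\delta)$. His new demand is at least
$$A'-\gamma/4-O(\delta)\ge e_2+3\gamma/4-O(\delta).$$

*(ii) $z=t$, and the new pool contains $i$.* Then it contains everyone, and all prices are within $\delta$ of $t$. So $e_2=a_2+O(\delta)$. His new demand is at least $1/m-O(\delta)$, since either everyone posts $t$ or he belongs to the new set $N$. By (S), this is a constant gain.

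*(iii) $z=t$, and the new pool $C'$ does not contain $i$.* The sellers at $t$ form the set $Z=\{i\}\cup N$, of size $l\ge2$. They are the cheapest sellers, and are all outsiders of $C'$. Prominence goes only to $Z$ or to $C'$.

When it goes to $Z$, the total demand of $Z$ is $\sum_{r\le l}e_r+O(\delta)$. This total, and the demand of every other seller, is the same as when nobody is prominent. Making a member of $C'$ prominent instead raises only his own $\kappa$, so every other seller weakly loses. Hence $Z$ loses at most what $C'$ gains in total.

In expectation, that gain is at most $\pi\Delta+O(\delta)\le\Gamma+O(\delta)$, with the parameters of $C'$. Since $C'$ has at least $l$ outsiders, (S) gives $\Gamma\le\sum_{r\le l}(a_r-1/m)$. Members of $Z$ are treated symmetrically, and $e_r-a_r$ does not depend on $r$. So $i$'s new demand is at least
$$\frac1l\sum_{r\le l}\Big(e_r-a_r+\frac1m\Big)-O(\delta)=e_2+\Big(\frac1m-a_2\Big)-O(\delta).$$
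This is again a constant gain.

**Cells above $t$.** All surviving prices are now at least $t$. We remove the cells above $t$ from highest to lowest.

Suppose the pool is live and $B=\{i\}$. After the move to $z$, the pool is still live.

- If $N=\emptyset$, Rule 4 applies again. Since $R$ is nonincreasing in $p_i$, his revenue rises by at least $\varepsilon(p_i-z)$.
- If $N\ne\emptyset$, Rule 3 applies, to a pool at price $z$ whose ironed revenue is $R'=R(\mathbf p)+O(\delta)$. His old demand was at most $R'/z+\gamma/4+O(\delta)$. By Lemma 2 and $(\star)$, his new demand is at least $R'/z+3\gamma/4-O(\delta)$.

Together with the crowded case, this shows that moving to $z$ gains at least $\varepsilon'(p_i-z)$ whenever the pool is live, for a constant $\varepsilon'>0$.

If the pool is not live, then $i$ is not prominent, and some rival is cheaper by at least $Y-\delta>\theta-V$. So $p_i$ earns zero, while $t$ earns at least $ta_m>0$.

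Now let $i$ post $t$ with probability $\alpha=\min\{1/2,\ \varepsilon'(p_i-z)/(4\theta)\}$, and $z$ otherwise. Revenues are at most $\theta$, so this lottery strictly beats $p_i$ whether or not the pool is live. After finitely many rounds, only $t$ remains.

**Lower prices cannot be enforced.** Let $t\le t^*$. At $(t,\dots,t)$, some seller earns at most $t/m$. By posting $t+x^*$, he earns at least $(t+x^*)D(x^*)\ge t/m$. So the profile is not a strict equilibrium, and $t$ is not enforced. ∎

## D Omitted Proofs from Section 5

**Proof of Lemma 5.** The left side is Lipschitz in $\mathbf p$ and equals $mD(x)$ at equal prices. Any profile can be brought to equal prices by repeatedly lowering the group of dearest sellers to the next price. So it suffices to show that raising that group's common price has a nonnegative derivative almost everywhere.

This derivative is a sum over pairs, with $i$ in the group and $j$ outside it, of
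$$\mathbf E[f(w-x+y)P(w-p_j)]-\mathbf E[f(w-x-y)P(w-p_i)].$$
Here $y=p_i-p_j>0$ and $P(z)=\prod_{l\ne i,j}F(z-x+p_l)$. The function $P$ is nonnegative and nondecreasing, so it is a mixture of indicators of upper half-lines. It is therefore enough to show, for every $a\in[-\infty,\infty)$, that
$$\mathbf E[f(w-x+y);\,w>a-y]\ \ge\ \mathbf E[f(w-x-y);\,w>a].$$

If $\theta-x+y<V+1$, this holds pointwise, since $f$ is nondecreasing on $(-\infty,V+1)$.

Otherwise $y>x$. Discard the atom of $w$ on the left and substitute $v=w-x+y$. The left side is then at least
$$\int_{a-x}^{\infty}f(v)f(v+x-y)\,dv\ \ge\ \int_a^{\infty}f(v)f(\min(v,\theta)-x-y)\,dv.$$
This is at least the right side, because $w>a$ implies $v>a$. ∎

**Proof of Theorem 3.** Write $t=t^*$ and $x=x^*$, so that $t+x\le1/2$. Put
$$K=t^2/x,\qquad Q=(t+x)^2/x=K+2t+x.$$
Prices below $xD(x)$ are strictly dominated by $x$, so they are almost surely not recommended. To every other recommendation, assign a weight $\omega$ and a deviation:

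| Recommendation | Weight $\omega(p_i)$ | Deviation |
|---|---|---|
| low: $p_i\le1$ | $1+K/p_i$ | $p_i+x$ |
| medium: $1<p_i\le2$ | $0$ | none |
| high: $p_i>2$ | $1/2$ | $t$ |

At a profile $\mathbf p$, let $d_i$ be seller $i$'s demand, and let $u_i$ be his revenue after his deviation. Define
$$Z_i=p_id_i+\omega(p_i)(u_i-p_id_i).$$
The weights are bounded and nonnegative, so the equilibrium constraints give $\mathbf E\sum_iZ_i\le\mathbf E\sum_ip_id_i$. We show that $\sum_iZ_i\ge t$ at every profile.

*Some price is low.* Then the buyer always buys. Let $\underline D_i=\mathbf E\prod_{j\ne i}F(w-x-p_i+p_j)$. Under any prominence decision, $d_i\ge\underline D_i$. We claim that $Z_i\ge-Kd_i+Q\underline D_i$ for every $i$.

- For a low price, $u_i\ge(p_i+x)\underline D_i$, and $(1+K/p_i)(p_i+x)\ge Q$ by the AM–GM inequality.
- For a medium price, $K+p_i\ge Q$ and $d_i\ge\underline D_i$.
- For a high price, $d_i=\underline D_i=0$ and $Z_i\ge0$.

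By Lemma 5 and $mD(x)=t/(t+x)$,
$$\sum_iZ_i\ge-K+\frac{Qt}{t+x}=t.$$

*No price is low, and some price is medium.* The buyer again always buys. Here $Z_i\ge d_i$ for every $i$, so $\sum_iZ_i\ge1\ge t$.

*All prices are high.* A seller who deviates to $t$ sells with certainty. So $\sum_iZ_i\ge mt/2\ge t$.

The expected payment is therefore at least $t^*$. Consumer surplus is welfare minus payment, so it is at most $\mathrm{SW}(c)-t^*$. ∎
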